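# Asymptotically exact $L_2$-$L_2$-gain bounds for stable linear systems with outputs quadratic in the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct upper bounds $\beta_2,\beta_4,\dots$ for the $L_2$-$L_2$ gain of a stable linear time-invariant system with zero initial state whose outputs are quadratic forms in the state. The first is at most the anti-diagonal bound of Hillebrecht, and the sequence converges to the exact gain. For every fixed system with nonzero gain, the error of $\beta_k$ has exact order $(\log k)/k$, and all but finitely many $\beta_k$ are strictly smaller than Hillebrecht's bound. We also give an error estimate with explicit constants. Each $\beta_k$ is obtained by maximizing, over a single frequency, a quantity computed from linear matrix equations whose size grows with $k$.

## 1. Introduction

We study linear systems with quadratic outputs (LQO systems)

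$$
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad y_a(t)=x(t)^{\mathsf T}M_ax(t),\quad a=1,\dots,p, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz, $B\in\mathbb R^{n\times m}$, and the $M_a$ are real and symmetric. Stored energies, running costs and variances are outputs of this kind. Our aim is to determine the gain

$$
\gamma:=\sup_{0\ne u\in L_2([0,\infty),\mathbb R^m)}\frac{\|y\|_{L_2}}{\|u\|_{L_2}^2}.
$$

The $\mathcal H_2$ theory of LQO systems [3, 12] controls the $L_\infty$-norm of the output. For the $L_2$-norm, the closest earlier result is due to Hillebrecht [8, Theorem 2.1]. With $G(s)=(sI-A)^{-1}B$ and $\widetilde G_a(s_1,s_2)=G(s_2)^{\mathsf T}M_aG(s_1)$, it reads

$$
\gamma^2\le\beta_{\rm H}^2:=\frac1{2\pi}\sum_{a=1}^p\sup_{\omega\in\mathbb R}\int_{\mathbb R}\|\widetilde G_a(\mathrm i\nu,\mathrm i\omega-\mathrm i\nu)\|_F^2\,d\nu. \tag{1.2}
$$

This estimate is one-sided. We will see that it is strict whenever $\gamma>0$, and that $\beta_{\rm H}/\gamma$ can grow like $\sqrt n$ even for one output.

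To go further, we admit inputs in $\mathcal U=L_2(\mathbb R,\mathbb R^m)$ and write

$$
\Phi_tu=\int_{-\infty}^te^{A(t-s)}Bu(s)\,ds,\qquad K_\xi=\Phi_t^*M_a\Phi_t,\qquad \xi=(t,a)\in\Xi:=\mathbb R\times\{1,\dots,p\}.
$$

The output is then $y_u(\xi)=\langle u,K_\xi u\rangle$. For even $k\ge2$ define the symmetric kernel

$$
h_k(\xi_1,\dots,\xi_k)=\frac1{k!}\sum_{\pi\in \mathfrak S_k}\operatorname{tr}\big(K_{\xi_{\pi(1)}}\cdots K_{\xi_{\pi(k)}}\big),
$$

the operator $H_k:L_2(\Xi)\to L_2(\Xi^{k-1})$, and the number $\beta_k$ by

$$
H_kw=\int_\Xi h_k(\xi,\cdot)\,w(\xi)\,d\xi,\qquad \beta_k:=\|H_k\|^{1/k}. \tag{1.3}
$$

These kernels are explicit. Let $AP+PA^{\mathsf T}+BB^{\mathsf T}=0$, and put $R(t)=e^{At}P$ and $R(-t)=R(t)^{\mathsf T}$ for $t\ge0$. Then $\Phi_t\Phi_s^*=R(t-s)$, so

$$
\operatorname{tr}(K_{\xi_1}\cdots K_{\xi_k})=\operatorname{tr}\big(M_{a_1}R(t_1-t_2)M_{a_2}\cdots M_{a_k}R(t_k-t_1)\big). \tag{1.4}
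$$

In finite dimensions, the approximation of a polynomial's maximum by Hilbert-space norms of high powers is an established idea; see Barvinok [2] and Friedland [6]. Dartois and McKenna [1] use a related moment method for random tensors. Here the signal spaces are infinite-dimensional, and time invariance makes the $L_2$-norm of every nonzero $h_k$ infinite. We therefore use the operator norm in (1.3) and prove estimates that do not involve the dimension of the signal spaces.

Our contribution has two parts. Theorem 2.1 shows that $\beta_2\le\beta_{\rm H}$, that the $\beta_k$ are upper bounds converging to $\gamma$, and how fast they converge. Theorem 3.2 reduces their evaluation to Lyapunov equations. Section 4 adds linear and bilinear output terms, Section 5 treats a family of examples in closed form, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for Euclidean norms, $L_2$-norms and the induced operator norms, and $\|\cdot\|_F$ for Frobenius and Hilbert–Schmidt norms. A star denotes the adjoint. Integration over $\Xi$ includes summation over $a$. In Section 2 and Appendix A, $C$ is an absolute constant that may change from line to line.

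## 2. Asymptotically exact bounds for the $L_2$-$L_2$ gain

If $\gamma=0$, all $K_\xi$ and all $\beta_k$ vanish, so we assume $\gamma>0$. The operators $K_\xi$ do not depend on the realization. In this section we may therefore restrict (1.1) to its reachable subspace and choose coordinates in which $P=I$. Then $\|e^{At}\|\le1$ for $t\ge0$. In these coordinates, set

$$
\tau=\min\{t>0:\|e^{At}\|\le e^{-1}\},\qquad \chi=\tau\|A\|\ge1,\qquad d_k=6npk\chi\log(7p\chi),
$$

$$
\kappa^2=\sup_{\omega\in\mathbb R}\Big\|\sum_aG(\mathrm i\omega)^*M_a^2G(\mathrm i\omega)\Big\|.
$$

Thus $\chi$ measures stiffness, and $\kappa$ is the $\mathcal H_\infty$-norm of a linear system of order $n$. Parseval's theorem gives

$$
\int_\Xi\|K_\xi u\|^2\,d\xi\le\kappa^2\|u\|^2. \tag{2.1}
$$

Hence $\gamma\le\kappa$, and $u\mapsto y_u$ is continuous. By time invariance and the density of compactly supported inputs, the gain over $\mathcal U$ is again $\gamma$.

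**Theorem 2.1.** *Consider (1.1) with $\gamma>0$, and let $k\ge2$ be even.*

1. *Every input satisfies $\|y\|\le\beta_k\|u\|^2$. Moreover, $\gamma<\beta_2\le\beta_{\rm H}$, and $\beta_2=\beta_{\rm H}$ if $p=1$.*

2. *We have*
$$
\gamma\le\beta_k\le(2d_k)^{1/k}\Big(\gamma+e\kappa\sqrt{\lceil\log d_k\rceil/k}\Big). \tag{2.2}
$$

3. *With an absolute constant $C$,*
$$
\tfrac13k^{1/4}\le(\beta_k/\gamma)^k\le d_k^{\,C(\kappa^2+\beta_2^2)/\gamma^2}. \tag{2.3}
$$

*In particular, along even $k$,*

$$
\gamma=\inf_k\beta_k=\lim_{k\to\infty}\beta_k.
$$

*For a fixed system, $\beta_k-\gamma=\Theta((\log k)/k)$, and $\beta_k<\beta_{\rm H}$ for all sufficiently large $k$.*

We prepare the proof with three results. Lemma 2.2 reduces $H_k$ to a finite time window. Lemma 2.3 links $H_k$ with the gain. Proposition 2.4 estimates the finite-dimensional sections of $h_k$.

**Lemma 2.2.** *Let $L=k\tau\log(7p\chi)$ and $\Xi_L=[0,2L]\times\{1,\dots,p\}$. Then*

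$$
\|H_k\|\le\sqrt2\,\|h_k\|_{L_2(\Xi_L^k)}+2n\gamma^k,\qquad \int_{\Xi_L}\|K_\xi\|_F^2\,d\xi\le d_k\gamma^2.
$$

*In particular, $H_k$ is bounded.*

*Proof.* Put $\mu_a=\|M_a\|$ and $\mu^2=\sum_a\mu_a^2$. Choose a unit vector $v$ with $|v^{\mathsf T}M_av|=\mu_a$. The unit input $\Phi_0^*v$ produces $x(t)=R(t)v$, for which $\|x(t)\|\le1$ and, for $t\neq0$, $\|\dot x(t)\|\le\|A\|$. Thus $|y_a(t)|\ge\mu_a(1-2\|A\||t|)_+$. Integration gives $\gamma^2\ge\mu_a^2/(3\|A\|)$, and so

$$
\mu^2\le3p\|A\|\gamma^2. \tag{2.4}
$$

Since $\|K_{(t,a)}\|_F^2\le n\mu_a^2$, the second assertion follows.

For the first, let $\Delta=\max_jt_j-\min_jt_j$, and split $h_k$ into its parts on $\{\Delta>L\}$ and $\{\Delta\le L\}$. We have $\|R(t)\|\le e^{1-|t|/\tau}$, and the closed path $t_1,\dots,t_k,t_1$ has length at least $2\Delta$. By (1.4),

$$
|\operatorname{tr}(K_{\xi_1}\cdots K_{\xi_k})|\le ne^ke^{-\Delta/\tau}\prod_{j=1}^k\mu_{a_j}\prod_{j=1}^{k-1}e^{-|t_j-t_{j+1}|/(2\tau)}. \tag{2.5}
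$$

Regard the two products together as the kernel of an operator acting in $\xi_1$. Young's inequality in $t_1$ and integration over $t_k,\dots,t_3$ bound its norm by

$$
\mu^k\,4\tau\,(2\tau)^{(k-2)/2}=2(\mu\sqrt{2\tau})^k.
$$

By cyclicity of the trace, $h_k$ is the average of (1.4) over permutations of $\xi_2,\dots,\xi_k$ alone. Using (2.4), the part of $H_k$ with $\Delta>L$ therefore has norm at most

$$
2n\big(e\sqrt{6p\chi}\,\gamma\big)^ke^{-L/\tau}\le2n\gamma^k.
$$

For the remaining part $H^0$, let $\varrho$ be the integral of $h_k^2\mathbf 1_{\Delta\le L}$ over all variables except $t_2$. By time invariance, $\varrho$ does not depend on $t_2$. The Cauchy–Schwarz inequality on $\{|t_1-t_2|\le L\}$ gives $\|H^0w\|^2\le2L\varrho\|w\|^2$.

The tuples with $\Delta\le L$ and $\min_jt_j\in[0,L]$ lie in $\Xi_L^k$, and the integral of $h_k^2$ over them is $L\varrho$. Hence $\|H^0\|^2\le2\|h_k\|_{L_2(\Xi_L^k)}^2$. ∎

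**Lemma 2.3.** *For real $w\in L_2(\Xi)$, let $T_w=\int_\Xi w(\xi)K_\xi\,d\xi$, understood weakly. Then*

$$
\sup_{\|w\|=1}\|T_w\|=\gamma,\qquad \operatorname{tr}T_w^k=\langle H_kw,w^{\otimes(k-1)}\rangle,\qquad \|T_w\|_F\le\beta_2\|w\|.
$$

*Proof.* By (2.1), $T_w$ is bounded. It is self-adjoint and satisfies $\langle u,T_wu\rangle=\langle w,y_u\rangle$. Maximizing the absolute value over unit $u$ and $w$ proves the first identity.

For compactly supported $w$, the integral converges in trace norm, and the second identity is Fubini's theorem. The case $k=2$ gives the inequality. Both extend to all $w$ by continuity. ∎

The next result is proved in Appendix A.

**Proposition 2.4.** *Let $S_1,\dots,S_q$ be real symmetric matrices of equal size, and write $S_w=\sum_jw_jS_j$. Let $k\ge2$, $0<\gamma\le\min\{\kappa,\beta\}$ and $d\ge\max\{k,3\}$. Suppose that, for all $w\in\mathbb R^q$,*

$$
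\|S_w\|\le\gamma\|w\|,\qquad\|S_w\|_F\le\beta\|w\|,\qquad\Big\|\sum_jS_j^2\Big\|\le\kappa^2,\qquad\sum_j\|S_j\|_F^2\le d\gamma^2.
$$

*Then the Euclidean norm $\eta$ of the symmetrization of the tensor $(\operatorname{tr}S_{j_1}\cdots S_{j_k})_{j_1,\dots,j_k}$ satisfies*

$$
\eta\le d\Big(\gamma+e\kappa\sqrt{\lceil\log d\rceil/k}\Big)^k\qquad\text{and}\qquad\eta\le d^{\,C(\kappa^2+\beta^2)/\gamma^2}\gamma^k.
$$

*Proof of Theorem 2.1.*

**Upper bound for the gain.** Since $k$ is even, Lemma 2.3 gives $\|T_w\|^k\le\operatorname{tr}T_w^k\le\beta_k^k\|w\|^k$. Hence $\gamma\le\beta_k$.

**Comparison with (1.2).** The Fourier transform of $R$ is $G(\mathrm i\nu)G(\mathrm i\nu)^*$. By (1.4), $H_2$ is a convolution with the positive semidefinite symbol

$$
\Gamma_{aa'}(\omega)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big(\widetilde G_a\widetilde G_{a'}^*\big)(\mathrm i\nu,\mathrm i\omega-\mathrm i\nu)\,d\nu.
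$$

Thus $\beta_2^2=\sup_\omega\lambda_{\max}\Gamma(\omega)\le\sum_a\sup_\omega\Gamma_{aa}(\omega)=\beta_{\rm H}^2$, with equality if $p=1$.

Suppose that $\gamma=\beta_2$, and take unit $w_l$ with $\|T_{w_l}\|\to\gamma$. Lemma 2.3 implies $\langle(\beta_2^2I-H_2)w_l,w_l\rangle\to0$. On each half-line the kernel of $H_2$ is a decaying exponential polynomial, so $\Gamma$ is rational and vanishes at infinity. Therefore $\beta_2^2I-\Gamma(\omega)$ is singular at only finitely many frequencies. For every $\delta>0$, it is uniformly positive definite outside a symmetric set $\Omega$ of measure at most $\delta$.

Split $w_l=w_l'+w_l''$ into its frequency components in $\Omega$ and outside $\Omega$. Then $\|w_l''\|\to0$ and $\sup_t\|w_l'(t)\|\le\sqrt\delta$. Since $\int\|y_u(t)\|\,dt\le\mu\|G\|_{\mathcal H_\infty}^2\|u\|^2$,

$$
\|T_{w_l}\|\le\mu\|G\|_{\mathcal H_\infty}^2\sqrt\delta+\gamma\|w_l''\|.
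$$

Letting $l\to\infty$ and then $\delta\to0$ gives $\gamma=0$, a contradiction.

**Upper bounds for $\beta_k$.** Choose a real orthonormal basis $(e_j)$ of $L_2(\Xi_L)$ and finite-rank orthogonal projections $\Pi_N$ on $\mathcal U$ converging strongly to $I$. The matrices $S_j=\Pi_NT_{e_j}\Pi_N$, $j\le q$, satisfy the hypotheses of Proposition 2.4 with $\beta=\beta_2$ and $d=d_k$. The first two follow from Lemma 2.3. The last two follow from Bessel's inequality for the functions $\xi\mapsto K_\xi u$ and $\xi\mapsto K_\xi$, together with (2.1) and Lemma 2.2.

As $N\to\infty$, we have $S_j\to T_{e_j}$ in Hilbert–Schmidt norm. The entries of the symmetrized tensor therefore converge to the coefficients of $h_k$ in the product basis. Letting $q\to\infty$ shows that $\|h_k\|_{L_2(\Xi_L^k)}$ obeys both bounds of Proposition 2.4. Since $2n\le d_k/2$, Lemma 2.2 yields (2.2) and the upper bound in (2.3).

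**Lower bound for $\beta_k$.** Let $f(w)=\operatorname{tr}T_w^k$ and $f_*=\sup_{\|w\|=1}f(w)\ge\gamma^k$. The function $f_*\|w\|^k-f(w)$ is nonnegative and has bounded second derivative on bounded sets. Its gradient therefore tends to zero along any sequence of unit vectors maximizing $f$. By the symmetry of $h_k$, for each $\varepsilon>0$ there is a unit $w$ with

$$
|\langle H_kv,w^{\otimes(k-1)}\rangle-f_*\langle v,w\rangle|\le\varepsilon\|v\|\qquad\text{for all }v. \tag{2.6}
$$

Every time shift of $w$ also satisfies (2.6).

The function $s\mapsto\langle w,w(\cdot-s)\rangle$ is continuous, equals $1$ at $s=0$, and tends to $0$. With $J=\lceil\sqrt k\rceil$, we can thus choose shifts $w_0,\dots,w_{J-1}$ such that the angle between $w$ and $w_j$ is $j/\sqrt{k-1}\le1$. The angle between $w_j$ and $w_l$ is then at least $|j-l|/\sqrt{k-1}$. As $k-1$ is odd and $\cos s\le e^{-s^2/2}$ on $[0,1]$,

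$$
\langle w_j,w_l\rangle^{k-1}\le e^{-(j-l)^2/2}.
$$

Consequently $\Psi=\sum_jw_j^{\otimes(k-1)}$ satisfies $\|\Psi\|^2\le J\sum_{l\in\mathbb Z}e^{-l^2/2}\le2.51J$. On the other hand, (2.6) gives $\langle H_kw,\Psi\rangle\ge J(f_*\cos1-\varepsilon)$. Letting $\varepsilon\to0$ yields

$$
\|H_k\|\ge\frac{\cos1}{\sqrt{2.51}}\sqrt J\,f_*\ge\tfrac13k^{1/4}\gamma^k.
$$

The final assertions follow by taking logarithms in (2.3), because $d_k$ is proportional to $k$. ∎

**Remark 2.5.** Solving (2.2) for $\gamma$ gives the computable lower bound

$$
\gamma\ge(2d_k)^{-1/k}\beta_k-e\kappa\sqrt{\lceil\log d_k\rceil/k}.
$$

Also, for $0<\varepsilon\le1/2$, estimate (2.2) gives $\beta_k\le\gamma+\varepsilon\kappa$ as soon as $k\ge C\varepsilon^{-2}\log(np\chi/\varepsilon)$. The order needed for this additive accuracy depends only logarithmically on $n$, $p$ and the stiffness.

## 3. Lyapunov-equation-based computation of the gain bounds

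We now realize $h_k$ by finite matrices. The normalization $P=I$ is not needed here.

**Definition 3.1.** Let $\mathcal V_k$ be the space of polynomials $\varphi$ in the entries of a symmetric matrix $Z\in\mathbb R^{n\times n}$ that have degree at most $k/2$ and no constant term. Its dimension is

$$
N_k=\binom{n(n+1)/2+k/2}{k/2}-1.
$$

Writing $D\varphi(Z)[\cdot]$ for the directional derivative, define

$$
\begin{aligned}
(\mathcal A\varphi)(Z)&=D\varphi(Z)[AZ+ZA^{\mathsf T}],& b_a\varphi&=D\varphi(0)[PM_aP],\\
(\mathcal N_a\varphi)(Z)&=D\varphi(Z)[(P+Z)M_a(P+Z)],& c_a(Z)&=\operatorname{tr}(M_aZ),
\end{aligned}
$$

where terms of degree $0$ and $k/2+1$ are discarded from $\mathcal N_a\varphi$. In the monomial basis, $\mathcal A$ and $\mathcal N_a$ are square matrices, $b_a$ is a row, and $c_a$ is a column.

The matrix $\mathcal A$ is Hurwitz because $(e^{\mathcal At}\varphi)(Z)=\varphi(e^{At}Ze^{A^{\mathsf T}t})$. For $v\in\mathbb C^p$ write $\mathcal N_v=\sum_av_a\mathcal N_a$, and define $b_v$ and $c_v$ in the same way.

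**Theorem 3.2.** *Consider (1.1), and let $k\ge4$ be even. For $\omega\in\mathbb R$ and $v\in\mathbb C^p$ put*

$$
\widehat A=\begin{bmatrix}\mathcal A+\mathrm i\omega I&\mathcal N_v\\0&\mathcal A\end{bmatrix},\qquad
\widehat N_a=\begin{bmatrix}\mathcal N_a&0\\0&\mathcal N_a\end{bmatrix},
$$

$$
\widehat b_a=\begin{bmatrix}b_a& b_v(\mathrm i\omega I-\mathcal A)^{-1}\mathcal N_a\end{bmatrix},\qquad
\widehat c_a=\begin{bmatrix}\mathcal N_a(-\mathrm i\omega I-\mathcal A)^{-1}c_v\\c_a\end{bmatrix}.
$$

*Let $X_1,\dots,X_{k-2}$ be the unique solutions of*

$$
\widehat AX_1+X_1\widehat A^*=-\sum_a\widehat c_a\widehat c_a^*,\qquad
\widehat AX_j+X_j\widehat A^*=-\sum_a\widehat N_aX_{j-1}\widehat N_a^*\quad(j\ge2). \tag{3.1}
$$

*Then*

$$
v^*W_k(\omega)v=\frac1{(k-1)!}\sum_a\widehat b_aX_{k-2}\widehat b_a^*
$$

*defines a positive semidefinite $p\times p$ matrix $W_k(\omega)$, and*

$$
\beta_k^{2k}=\sup_{\omega\in\mathbb R}\lambda_{\max}W_k(\omega).
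$$

For $p=1$ one takes $v=1$. In general the entries of $W_k$ follow by polarization.

The proof uses the following proposition, established in Appendix B. It combines the classical Riccati recursion for quadratic functionals of Gauss–Markov processes (compare [9]) with Carleman linearization [13].

**Proposition 3.3.** *For even $k\ge2$ and $t_1\le\dots\le t_k$,*

$$
(k-1)!\,h_k(\xi_1,\dots,\xi_k)=b_{a_1}e^{\mathcal A(t_2-t_1)}\mathcal N_{a_2}\cdots\mathcal N_{a_{k-1}}e^{\mathcal A(t_k-t_{k-1})}c_{a_k}.
$$

*Proof of Theorem 3.2.* The function $H_kw$ is symmetric, so its squared norm is $(k-1)!$ times the integral over time-ordered tuples. Describe such a tuple $(\xi_1,\dots,\xi_{k-1})$ by its first time $t_1$, its gaps $s_1,\dots,s_{k-2}\ge0$, and its output indices.

In the variable $t_1$, the operator $(k-1)!H_k$ is a convolution with values in the $L_2$-space of the gaps and indices. Its kernel is integrable by (2.5). Its transfer function is

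$$
F(\omega)v=(k-1)!\sum_av_a\int_{\mathbb R}e^{\mathrm i\omega t}h_k((t,a),\xi_1,\dots,\xi_{k-1})\,dt\,\Big|_{t_1=0},
$$

and Parseval's theorem gives $\|H_k\|^2=\sup_\omega\|F(\omega)\|^2/(k-1)!$.

We split the integral according to the position of $t$ and insert Proposition 3.3. The upper right block of $e^{\widehat As}$ is $\int_0^se^{(\mathcal A+\mathrm i\omega I)r}\mathcal N_ve^{\mathcal A(s-r)}\,dr$. It follows that

$$
F(\omega)v=\widehat b_{a_1}e^{\widehat As_1}\widehat N_{a_2}\cdots\widehat N_{a_{k-2}}e^{\widehat As_{k-2}}\widehat c_{a_{k-1}}. \tag{3.2}
$$

Indeed, in the product between $\widehat b_{a_1}$ and $\widehat c_{a_{k-1}}$, the lower right block accounts for $t<t_1$, the upper right block for $t_1<t<t_{k-1}$, and the upper left block for $t>t_{k-1}$.

Since $\widehat A$ is Hurwitz, the solution of $\widehat AX+X\widehat A^*=-Y$ is $\int_0^\infty e^{\widehat As}Ye^{\widehat A^*s}\,ds$. Integrate the squared modulus of (3.2) over $s_{k-2},\dots,s_1$ in turn, summing over the indices. This produces the recursion (3.1) and gives $\|F(\omega)v\|^2=\sum_a\widehat b_aX_{k-2}\widehat b_a^*$. Thus $W_k=F^*F/(k-1)!$. ∎

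**Remark 3.4.** For $k=2$, Proposition 3.3 gives

$$
\Gamma_{aa'}(\omega)=b_{a'}(\mathrm i\omega I-\mathcal A)^{-1}c_a+b_a(-\mathrm i\omega I-\mathcal A)^{-1}c_{a'}.
$$

As in [8, Theorem 3.3], only Sylvester equations of order $n$ occur.

**Remark 3.5.** The difference of two systems (1.1) driven by the same input is again of the form (1.1), with output matrices $\operatorname{diag}(M_a^{(1)},-M_a^{(2)})$. Theorems 2.1 and 3.2 therefore also determine the worst-case $L_2$-error of a stable reduced model.

## 4. Linear, quadratic and bilinear outputs

The improvement carries over to the general estimate in [8, Theorem 6.1].

**Corollary 4.1.** *Replace the output of (1.1) by $y=C_0x+D_0u+(x^{\mathsf T}M_ax+u^{\mathsf T}E_ax)_{a=1}^p$, and let $\beta_k$ refer to $(A,B,M_a)$. Then*

$$
\|y\|\le\|C_0G+D_0\|_{\mathcal H_\infty}\|u\|+\Big(\inf_k\beta_k+\Big(\sum_a\|E_aG\|_{\mathcal H_2}^2\Big)^{1/2}\Big)\|u\|^2.
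$$

*If all $E_a$ vanish, neither coefficient can be decreased.*

*Proof.* Apply the triangle inequality, using Theorem 2.1 for the quadratic term and [8, Theorem 4.1] for the bilinear term. The latter estimate follows from $\|E_ax(t)\|\le\|E_aG\|_{\mathcal H_2}\|u\|$. For optimality, replace $u$ by $su$ and let $s\to0$ and $s\to\infty$. ∎

## 5. Example

Let $A=-\frac12I_n$ and $B=I_n$, so that $P=I$. Then

$$
\gamma^2=\frac32\max_{\|v\|=1}\sum_a(v^{\mathsf T}M_av)^2. \tag{5.1}
$$

To see this, note that $\|u\|^2=\|\dot x\|^2+\frac14\|x\|^2$ on the real line. The inequality $\int f^4\le3^{-1/2}\|f\|^3\|f'\|$ of Sz.-Nagy [14], applied to $f(t)=\|x(t)\|$, gives $\int\|x(t)\|^4dt\le\frac32\|u\|^4$. This proves the upper bound in (5.1). It is attained in $\mathcal U$ by $x(t)=v\operatorname{sech}(t/2)$ with a maximizing $v$.

Now take $p=1$ and $M_1=I$, so that $\gamma=\sqrt{3/2}$. The kernels are nonnegative, hence all frequency suprema are attained at $\omega=0$. For $n=1$ we have $h_2=e^{-|t_1-t_2|}$ and $\beta_2^2=2$. For $k=4$, the basis $(Z,Z^2)$ gives

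$$
\mathcal A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad\mathcal N_1=\begin{bmatrix}2&2\\1&4\end{bmatrix},\qquad b_1=c_1^{\mathsf T}=\begin{bmatrix}1&0\end{bmatrix}.
$$

Formula (3.2) becomes $F(0)=(12+4s)e^{-s}$ with $s=s_1+s_2$. Therefore

$$
\beta_4^8=\frac16\int_0^\infty s(12+4s)^2e^{-2s}\,ds=11.
$$

For general $n$, (1.4) multiplies each kernel by $n$. This gives the following values.

| $n$ | $\beta_{\rm H}=\sqrt{2n}$ | $\beta_4=(11n^2)^{1/8}$ | $\gamma=\lim_k\beta_k$ |
|---|---|---|---|
| 1 | 1.41 | 1.35 | 1.22 |
| 10 | 4.47 | 2.40 | 1.22 |
| 100 | 14.14 | 4.27 | 1.22 |

The same family shows that exact computation is hard in general. Given a graph on $n$ vertices with at least one edge and clique number $c$, take one output $x_jx_l$ for each edge $\{j,l\}$. By the Motzkin–Straus theorem [10], the maximum in (5.1) is $\frac12(1-1/c)$, so $\gamma^2=\frac34(1-1/c)$. Computing $\gamma$ is thus NP-hard when $n$ and $p$ are part of the input. This is the standard reduction for tensor norms [7, 11], transferred through (5.1).

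## 6. Conclusion

For stable systems whose outputs are quadratic in the state, the $L_2$-$L_2$ gain is the limit of the upper bounds $\beta_k$. The sequence starts at or below the bound of [8], and for nonzero gain its error has exact order $(\log k)/k$. For $k\ge4$, evaluating $v^*W_k(\omega)v$ takes $k-2$ Lyapunov equations of order $2N_k$. This order is polynomial in $n$ for fixed $k$ and polynomial in $k$ for fixed $n$, but grows quickly when both increase. We do not claim that the sequence is monotone, so one should keep the smallest bound computed. Low-rank solution of (3.1) is a natural next step toward large models.

## Appendix A. Proof of Proposition 2.4

We use three published results. In each, $g$ is a standard real Gaussian vector.

* **Concentration** [4, Theorems 5.5 and 5.6]. If $f$ is $\sigma$-Lipschitz, then for $z,t\ge0$,
$$
\mathbb Ee^{zf(g)}\le e^{z\mathbb Ef(g)+z^2\sigma^2/2},\qquad\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2\sigma^2)}.
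$$
* **Sudakov's inequality** [4, Chapter 13]. A bounded set $Y$ with Gaussian width $\mathbb E\sup_{y\in Y}g^{\mathsf T}y\le\ell$ is covered by at most $\exp(C\ell^2/\varepsilon^2)$ balls of radius $\varepsilon$ centered in $Y$.
* **Noncommutative Khintchine inequality** [5]. For integers $r\ge1$,
$$
\mathbb E\operatorname{tr}S_g^{2r}\le(2r-1)!!\,\operatorname{tr}\Big(\sum_jS_j^2\Big)^r.
$$

By scaling, assume $\gamma=1$, so that $\kappa,\beta\ge1$. Take $r=\lceil\log d\rceil$. Since $(2r-1)!!\le r^r$ and $\operatorname{tr}(\sum_jS_j^2)^r\le d\kappa^{2r}$,

$$
(\mathbb E\|S_g\|^2)^{1/2}\le\theta:=\kappa\sqrt{er}. \tag{A.1}
$$

**Step 1: reduction to a numerical radius.** Let $\zeta=(g+\mathrm ig')/\sqrt2$, where $g'$ is an independent copy of $g$. The monomials $\zeta^\alpha$ are orthogonal with $\mathbb E|\zeta^\alpha|^2=\alpha!$. Hence $k!\,\eta^2=\mathbb E|\operatorname{tr}S_\zeta^k|^2$.

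For a complex unit vector $u$, put $y(u)=(u^*S_ju)_j\in\mathbb R^q$. From $\|y(u)\|^2=u^*S_{y(u)}u$ we obtain $\|y(u)\|\le1$. Every eigenvalue of $S_\zeta$ has modulus at most

$$
\nu:=\max_{\|u\|=1}|\zeta^{\mathsf T}y(u)|.
$$

By Schur triangularization, the squared moduli of the eigenvalues sum to at most $\|S_\zeta\|_F^2$. Thus $|\operatorname{tr}S_\zeta^k|\le\nu^{k-2}\|S_\zeta\|_F^2$.

Diagonalizing the Gram matrix $(\operatorname{tr}S_jS_l)_{j,l}$ writes $\|S_\zeta\|_F^2$ as a combination of unit exponential variables, with nonnegative weights of sum at most $d$. Minkowski's inequality gives $\mathbb E\|S_\zeta\|_F^{2k}\le d^kk!$. By Hölder's inequality,

$$
\eta^2\le d^2\big(\mathbb E\nu^{2k}/k!\big)^{(k-2)/k}. \tag{A.2}
$$

**Step 2: the first bound.** We have $\nu^2\le(\|S_g\|^2+\|S_{g'}\|^2)/2$, so $\mathbb E\nu\le\theta$. Moreover, $\nu$ is $2^{-1/2}$-Lipschitz in $(g,g')$, whence $\mathbb P(\nu>\theta+t)\le e^{-t^2}$. Integrating this tail gives $\mathbb E(\nu-\theta)_+^{2k}\le k!$. Since $k!\ge(k/e)^k$,

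$$
(\mathbb E\nu^{2k}/k!)^{1/(2k)}\le1+\theta\sqrt{e/k}=1+e\kappa\sqrt{r/k}.
$$

Together with (A.2), this proves the first bound.

**Step 3: covering the near-maximizers.** Near-maximizers of $\|y(u)\|$ are approximate fixed points of $u\mapsto S_{y(u)}u$, because

$$
\|u-S_{y(u)}u\|^2=1-2\|y(u)\|^2+\|S_{y(u)}u\|^2\le1-\|y(u)\|^2. \tag{A.3}
$$

We exploit this by repeatedly halving a covering radius, as in dimension estimates for invariant sets of compact maps [15].

Let $\rho_j=2^{1-j}$. Let $U_0$ be the complex unit sphere, and for $j\ge1$ set

$$
U_j=\{u\in U_0:\|y(u)\|^2\ge1-(\rho_j/16)^2\}.
$$

A *cap* of radius $\rho$ is a set $\mathcal B=\{u\in U_0:\|u-u_0\|\le\rho\}$ with $u_0\in U_0$. For $u=u_0+v$ we have $g^{\mathsf T}(y(u)-y(u_0))=2\operatorname{Re}v^*S_gu_0+v^*S_gv$. Since $\mathbb E\|S_gu_0\|\le\kappa$, estimate (A.1) gives

$$
\mathbb E\sup_{u\in\mathcal B}g^{\mathsf T}y(u)\le2\rho\kappa+\rho^2\theta. \tag{A.4}
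$$

We claim that $U_j$ is covered by at most

$$
\exp\big(C\theta^2+Cj(\kappa^2+\beta^2)\big) \tag{A.5}
$$

caps of radius $\rho_j$. For $j=0$, one cap suffices. Now let $\mathcal B$ be a cap of radius $\rho=\rho_j$.

By (A.4) and Sudakov's inequality, $y(\mathcal B)$ has a $\rho/16$-net with at most $\exp(C(\kappa^2+\rho^2\theta^2))$ points $w$, each satisfying $\|w\|\le1$. For each such $w$, the set $S_w\mathcal B$, viewed in a real Euclidean space, has Gaussian width at most $\sqrt2\rho\|S_w\|_F\le\sqrt2\rho\beta$. It therefore has a $\rho/16$-net with at most $\exp(C\beta^2)$ points.

If $u\in\mathcal B\cap U_{j+1}$, then (A.3) and $\|S_{y(u)}-S_w\|\le\|y(u)-w\|$ place $u$ within $\rho/32+\rho/16+\rho/16<\rho/4$ of a point of one of these last nets. Take the balls of radius $\rho/4$ around these points, discard those that miss $U_{j+1}$, and recenter the others in $U_{j+1}$. This covers $\mathcal B\cap U_{j+1}$ by caps of radius $\rho/2=\rho_{j+1}$.

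Each step multiplies the number of caps by at most $\exp(C(\kappa^2+\beta^2+\rho_j^2\theta^2))$. Since $\sum_j\rho_j^2<\infty$, the claim follows.

**Step 4: an exponential moment.** Put $z=\sqrt{2k}$, $J=\lceil\log_2k\rceil$ and $\Lambda_U=\sup_{u\in U}g^{\mathsf T}y(u)$. Using the caps of radius $\rho_j$ from Step 3, cover the sphere by the nonempty pieces $U=\mathcal B\cap(U_j\setminus U_{j+1})$ for $j<J$ and $U=\mathcal B\cap U_J$ for $j=J$.

By (A.4), $\mathbb E\Lambda_U\le4\rho_j\theta$. For $j<J$, the squared Lipschitz constant of $\Lambda_U$ is at most $1-(\rho_j/32)^2$. Concentration gives

$$
\log\mathbb Ee^{z\Lambda_U-z^2/2}\le4z\rho_j\theta-\frac{z^2\rho_j^2}{2048}\le C\theta^2.
$$

For $j=J$, the Lipschitz constant is at most $1$, and the left side is at most $4z\rho_J\theta\le8\theta\le C\theta^2$.

We sum over all pieces and use (A.5), $\theta^2\le C\kappa^2\log d$ and $k\le d$. With $\Lambda=\Lambda_{U_0}$, this yields

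$$
\mathbb Ee^{z\Lambda-z^2/2}\le d^{\,C(\kappa^2+\beta^2)}. \tag{A.6}
$$

**Step 5: the second bound.** Each vector $g_l=\sqrt2\operatorname{Re}(e^{\mathrm i\pi l/k}\zeta)$, $0\le l<2k$, is standard Gaussian, and

$$
\sqrt2\cos\Big(\frac\pi{2k}\Big)\,\nu\le\max_l\Lambda(g_l).
$$

As $\cos(\pi/(2k))^{2k}\ge1/4$, it follows that $\mathbb E\nu^{2k}\le8k\,2^{-k}\,\mathbb E\Lambda_+^{2k}$. The inequalities $s_+^{2k}\le(2k)^ke^{-2k}e^{zs}$ and $k!\ge(k/e)^k$ now give

$$
\mathbb E\nu^{2k}/k!\le8k\,\mathbb Ee^{z\Lambda-z^2/2}.
$$

Combining this with (A.2) and (A.6) proves the second bound. ∎

## Appendix B. Proof of Proposition 3.3

For small $\varepsilon_1,\dots,\varepsilon_{k-1}$ and $0\le j<k$, set

$$
Z_j(t)=\Phi_t\Big[\Big(I-\sum_{l\le j}\varepsilon_lK_{\xi_l}\Big)^{-1}-I\Big]\Phi_t^*.
$$

Then $Z_0=0$. The Neumann series and cyclicity of the trace give

$$
(k-1)!\,h_k(\xi_1,\dots,\xi_k)=\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_{k-1}}\,c_{a_k}\big(Z_{k-1}(t_k)\big)\Big|_{\varepsilon=0}. \tag{B.1}
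$$

For $l\le j$ and $t\ge t_j$, we have $\Phi_t\Phi_{t_l}^*=e^{A(t-t_j)}\Phi_{t_j}\Phi_{t_l}^*$. Applying this at both ends of each term of the Neumann series yields

$$
Z_j(t_{j+1})=e^{A(t_{j+1}-t_j)}Z_j(t_j)e^{A^{\mathsf T}(t_{j+1}-t_j)}.
$$

At $\varepsilon_j=0$ we have $Z_j=Z_{j-1}$, and differentiation of the inverse gives

$$
\partial_{\varepsilon_j}Z_j(t_j)\big|_{\varepsilon_j=0}=\big(P+Z_{j-1}(t_j)\big)M_{a_j}\big(P+Z_{j-1}(t_j)\big).
$$

Let $\mathcal A$ and $\mathcal N_a$ act for the moment on all polynomials, with no terms discarded. By the chain rule, every polynomial $\varphi$ satisfies

$$
\partial_{\varepsilon_j}\varphi\big(Z_j(t_{j+1})\big)\big|_{\varepsilon_j=0}=\big(\mathcal N_{a_j}e^{\mathcal A(t_{j+1}-t_j)}\varphi\big)\big(Z_{j-1}(t_j)\big).
$$

Apply this to (B.1) for $j=k-1,\dots,1$. Since $(\mathcal N_a\varphi)(0)=b_a\varphi$, we obtain the asserted formula with untruncated operators.

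It remains to justify the truncation. Constants are annihilated by $\mathcal N_a$ and $b_a$. The operator $\mathcal A$ preserves degrees, and $\mathcal N_a$ changes them by at most one. The polynomial $c_a$ has degree one, and $b_a$ sees only terms of degree one. Reaching degree $k/2+1$ and returning to degree one would take at least $k$ factors $\mathcal N_a$, whereas only $k-2$ occur. The discarded terms therefore contribute nothing. ∎
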